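# Active Information Acquisition for Linear Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many noisy samples of the objective coefficients are needed to solve a linear program (LP) with $n$ variables, $m$ known constraints, a bounded feasible region and a unique optimum. Zheng, Waggoner, Liu and Chen (2018) showed that the cost can exceed their instance lower bound $Low(\mathcal I)$ by a factor $\ln|S|$, where $S$ is the set of vertices. Their hard feasible region is the convex hull of exponentially many random points, so the result does not cover LPs with few constraints. We determine the worst-case overhead in terms of $n$ and $m$, up to a doubly logarithmic factor.

(1) With Gaussian noise and for all sufficiently large $m\le n$, an overhead of $\Omega(m)$ is unavoidable. For $m=\Theta(n)$ this holds even with at most three nonzeros in each row and column of the equations, and even if a solution within $0.5\%$ of optimal is accepted. The construction uses expander codes.

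(2) An algorithm that is not computationally efficient finds the optimum with probability $1-\delta$ using
$$O\big(n+Low(\mathcal I)\,(m\Lambda+\ln\delta^{-1}+\ln\ln(16+Low(\mathcal I)))\big)$$
expected samples, where $\Lambda=\ln(2+\log_2(n/m))$.

## 1 INTRODUCTION

A planner often knows which plans are feasible but has to pay to learn what they are worth. A manufacturer, for instance, may know its capacities exactly and estimate the price of each product by surveying customers. Zheng et al. (2018) model this by the program
$$\max_{\mathbf x}\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad \mathbf A\mathbf x\le\mathbf b,\ \ \mathbf x\ge\mathbf 0,\qquad \mathbf A\in\mathbb R^{m\times n},\tag{1}$$
in which $\mathbf c$ is unknown and each sample is a noisy reading of one chosen coefficient.

They define a quantity $Low(\mathcal I)$, which measures the cost of checking a proposed optimum when one knows where to sample. We call the ratio of an algorithm's sample complexity to $Low(\mathcal I)$ its *overhead*. At constant confidence their algorithm has overhead $O(\ln|S|)$, times factors that depend on the gap between the two best vertices. They also prove that $\Omega(\ln|S|)$ is necessary in the worst case.

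That lower bound uses the convex hull of $2^{\Omega(n)}$ random $0/1$ points. By the counting argument of Rothvoß (2013), such a polytope typically needs exponentially many inequalities. It is therefore natural to hope that an LP short enough to write down, and especially a sparse one, has a much smaller overhead. We show that this hope is false, and we identify the number of constraints as the quantity that controls the overhead.

### 1.1 APPROACHES AND RESULTS

**Lower bound.** Theorem 1 gives LPs with $n$ variables, $O(n)$ constraints and overhead $\Omega(n)$ under Gaussian noise. They are fractional perfect matching problems in hypergraphs whose edge sizes and degrees are at most three. Padding with unused variables gives overhead $\Omega(m)$ for all sufficiently large $m\le n$.

The proof needs a polytope with few facets and exponentially many *sharp* vertices. By sharp we mean that the vertex stays optimal when its objective is perturbed by a constant fraction of its Euclidean norm. The cube has many vertices, but they tolerate only a $1/\sqrt n$ fraction. The LP decoding polytope of an expander code has the property we need.

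**Upper bound.** An LP with $m\le n$ constraints can have $\ln|S|=\Theta(m\ln(en/m))$, so one might expect a stronger lower bound when $m\ll n$. Theorem 2 shows that it can be stronger by at most the factor
$$\Lambda=\ln\big(2+\log_2(n/m)\big).$$
The algorithm avoids a union bound over the vertices and over their supports.

**The resulting picture.** Consider the best worst-case expected number of samples over instances with $Low(\mathcal I)\le L$, for a given $L\ge n$ and error probability $\delta<0.1$. For all sufficiently large $m\le n$, Corollary 3 places it between
$$\Omega\big(L(m+\ln\delta^{-1})\big)\qquad\text{and}\qquad O\big(L(m\Lambda+\ln\delta^{-1})\big).$$
The bounds agree when $m=\Theta(n)$. We do not close the factor $\Lambda$ when $n/m$ is unbounded.

## 2 RELATED WORK

**Combinatorial pure exploration.** The problem was introduced by S. Chen et al. (2014). The quantity $Low(\mathcal I)$ and the lower bound through a random family of sets are due to L. Chen et al. (2017a); Zheng et al. carried both to LPs. For top-$k$ selection, which is a compact LP, logarithmic overheads are known to be necessary (Simchowitz et al., 2017; L. Chen et al., 2017b). We know of no published polynomial lower bound on the overhead of adaptive algorithms for LPs with polynomially many constraints.

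**Linear bandits.** Fiez et al. (2019) extend the $\ln|S|$ upper bound to general linear measurements. Katz-Samuels et al. (2020) replace it by a Gaussian width, which is the best general bound we know of. Their matching lower bound applies only to non-interactive maximum likelihood estimation. Theorem 1 applies to every algorithm, and Theorem 2 can improve on the Gaussian width (Section 5). Maiti et al. (2026) compare adaptive and non-adaptive sampling in terms of minimax rates, without normalizing by $Low(\mathcal I)$.

**Coding theory.** We use the codes of Tanner (1981) and Sipser and Spielman (1996), with the LP relaxation of Feldman et al. (2005) and Feldman and Stein (2005). Lemma 4.1 is an eigenvalue bound on what coding theorists call the Gaussian pseudo-weight, of the kind proved by Vontobel and Koetter (2004) and Kelley and Sridhara (2007). We include its short proof. Our contribution on this side is to observe that such a bound controls $Low(\mathcal I)$, while the rate of the code controls the true sample complexity.

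**Algorithmic ideas.** Comparing an empirical optimum with a challenger comes from S. Chen et al. (2014), and separating search from verification from Karnin (2016). Our charging argument resembles Pitt's (1985) analysis of randomized vertex cover. For best-arm identification, which corresponds to one constraint, the union bound over arms was removed by Even-Dar et al. (2006) and Jamieson et al. (2014).

## 3 MODEL AND PRELIMINARIES

### 3.1 INSTANCES AND ALGORITHMS

An instance $\mathcal I$ is a program (1) with a nonempty bounded feasible region and a unique optimum $\mathbf x^*$. Let $S$ be its set of vertices, and let $\Delta(\mathbf y)=\mathbf c^T(\mathbf x^*-\mathbf y)$. The count $m$ excludes the constraints $\mathbf x\ge\mathbf 0$. At least $n-m$ of those are tight at a vertex, so every vertex has at most $m$ nonzero coordinates.

An algorithm knows $\mathbf A$ and $\mathbf b$. It repeatedly chooses a coordinate $j$ and observes $c_j$ plus independent mean-zero noise. The noise is standard Gaussian in our lower bounds and may be any $1$-subgaussian distribution in our upper bound. The algorithm is *$\delta$-correct* if it outputs $\mathbf x^*$ with probability at least $1-\delta$ on every instance. Throughout, $\delta\in(0,0.1)$.

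### 3.2 THE BENCHMARK

**Definition 3.1.** With the convention $0/0=0$, $Low(\mathcal I)$ is the minimum of $\sum_j\tau_j$ over $\tau\ge\mathbf 0$ subject to
$$\sum_{j=1}^n\frac{(y_j-x_j^*)^2}{\tau_j}\le\Delta(\mathbf y)^2\qquad\text{for all }\mathbf y\in S.\tag{2}$$

We use one result of Zheng et al., their *instance lower bound*: under Gaussian noise, every $\delta$-correct algorithm draws $\Omega(Low(\mathcal I)\ln\delta^{-1})$ samples in expectation on every instance $\mathcal I$.

**Definition 3.2.** $T^*(n,m,L,\delta)$ is the infimum, over $\delta$-correct algorithms, of the worst-case expected number of samples on Gaussian instances with $n$ variables, $m$ constraints and $Low(\mathcal I)\le L$. The algorithm may be tuned to $L$, but it must be correct on all instances.

All constants hidden by asymptotic notation are absolute.

## 4 LOWER BOUND FOR SPARSE PROGRAMS

**Theorem 1 (Lower bound).** *For every sufficiently large $N$ there is a $0/1$ matrix $\mathbf B$, with $\Theta(N)$ rows, $n=\Theta(N)$ columns and at most three ones in each row and column, such that the following holds. For every $\theta>0$ there is a set $\mathcal F\subseteq\{0,\theta\}^n$ of $2^{\Omega(N)}$ objectives for the program*
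$$\max\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad\mathbf B\mathbf x=\mathbf 1,\ \ \mathbf x\ge\mathbf 0$$
*with these properties.*

1. *Every $\mathbf c\in\mathcal F$ has a unique optimum, and $Low(\mathcal I)=O(\theta^{-2})$.*
2. *Suppose that, under Gaussian noise and for every $\mathbf c\in\mathcal F$, an algorithm outputs with probability at least $0.9$ a feasible point of value at least $0.995$ times the optimum. Then it draws $\Omega(N\theta^{-2})$ samples in expectation on all but a $2^{-\Omega(N)}$ fraction of $\mathcal F$.*

Writing each equation as two inequalities puts the program in the form (1). The algorithm in part 2 may know $\mathcal F$.

### 4.1 THE CONSTRUCTION

**Background.** Set $D=40000$ and $d_0=1200=0.03D$. We use two standard facts.

- By Friedman's theorem (2008), for all large $N$ there is a $D$-regular simple graph $G=(V,E)$ on $N$ nodes whose second largest adjacency eigenvalue is at most $3\sqrt D=d_0/2$.
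- By the Gilbert–Varshamov bound, there is a linear code $Q\subseteq\mathbb F_2^D$ of dimension at least $3D/4$ and minimum distance at least $d_0$. This is because the binary entropy of $0.03$ is less than $1/4$.

Order the edges at each node. For $a\in\mathbb F_2^E$, let $a_u\in\mathbb F_2^D$ be the restriction of $a$ to the edges at $u$. The expander code is
$$C=\{a\in\mathbb F_2^E:\ a_u\in Q\text{ for all }u\in V\}.$$
There are $ND/2$ edges and each node imposes at most $D/4$ linear conditions, so $|C|\ge2^{ND/4}$.

**The polytope.** Introduce a variable $z_{u,\omega}\ge0$ for each $u\in V$ and $\omega\in Q$. For an edge $e$ at $u$, write $\omega_e$ for the bit that $\omega$ assigns to $e$. Let $P$ be the polytope defined by
$$\sum_{\omega}z_{u,\omega}=1\quad(u\in V),\qquad\qquad\sum_{\omega:\,\omega_e=1}z_{u,\omega}+\sum_{\omega:\,\omega_e=0}z_{v,\omega}=1\quad(e=uv\in E),\tag{3}$$
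where each edge is given one arbitrary orientation. Thus each node holds a distribution on $Q$, and adjacent nodes agree on the distribution of their shared bit. Each $a\in C$ gives a point $\mathbf z^a\in P$, with $z^a_{u,\omega}=1$ exactly when $\omega=a_u$.

**Lemma 4.1 (Codewords are sharp).** *Let $a\in C$ and $\mathbf z\in P$, and put $f_u=1-z_{u,a_u}$. Then*
$$\|\mathbf z-\mathbf z^a\|_2^2\ \le\ 2\|f\|_2^2\ \le\ \frac{134}{N}\,\|f\|_1^2 .$$

In words, a feasible point cannot leave a codeword at only a few nodes. The movement must be spread over the whole graph.

*Proof sketch for Theorem 1.* The objective for $a$ puts weight $\theta$ on the $N$ variables $z_{u,a_u}$, so $\mathbf z$ loses $\theta\|f\|_1$ in value. By Lemma 4.1, the choice $\tau_j=O(1/(\theta^2N))$ for every $j$ satisfies (2), and hence $Low(\mathcal I)=O(\theta^{-2})$. On the other hand, a nearly optimal point identifies $a$. That takes $\Omega(N)$ bits, and one sample carries $O(\theta^2)$ bits. Local gadgets then reduce the number of ones per row and column to three. The full proof is in Appendices A and B. ∎

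## 5 A NEARLY MATCHING ALGORITHM

We assume $m\le n$. The algorithm uses $m$ only as a bound on the number of nonzeros in a vertex, so for $m>n$ everything holds with $m$ replaced by $n$.

The subroutine below divides the samples of each coordinate into consecutive blocks of sizes $h,2h,4h,\dots$. At any time, $w_j$ is the size of the last complete block of coordinate $j$, and $\widehat c_j$ is the mean of that block. Incomplete blocks are not consulted. We write $\|\mathbf d\|_w^2=\sum_jd_j^2/w_j$.

> **Algorithm 1:** Search$(h,\beta)$
>
> 1. Draw the first block of every coordinate.
> 2. For $t=1,\dots,nh$:
>    - Let $\mathbf x_t$ maximize $\widehat{\mathbf c}^T\mathbf x$ over $S$.
>    - Let $Y_t=\{\mathbf y\in S:\ \widehat{\mathbf c}^T(\mathbf x_t-\mathbf y)\le\sqrt\beta\,\|\mathbf x_t-\mathbf y\|_w\}$.
>    - Let $\mathbf y_t$ maximize $\|\mathbf y-\mathbf x_t\|_w$ over $Y_t$. Put $\mathbf d=\mathbf y_t-\mathbf x_t$ and $U_t=\operatorname{supp}\mathbf x_t\cup\operatorname{supp}\mathbf y_t$.
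>    - Toss a fair coin. On heads, choose $j_t$ uniformly from $U_t$. On tails, choose $j_t=j$ with probability proportional to $d_j^2/w_j$. If the selected rule is undefined, take $j_t=1$.
>    - Draw one sample of coordinate $j_t$.
> 3. Choose $t\in\{1,\dots,nh\}$ uniformly. Return $\mathbf x_t$ if $\mathbf y_t=\mathbf x_t$, and return "fail" otherwise.

> **Algorithm 2:** Main algorithm, with starting block size $h_1$ (by default $h_1=1$)
>
> For $r=1,2,\dots$:
> 1. Set $h_r=2^{r-1}h_1$, $\eta_r=\delta/(2r^2)$ and $\beta_r=2400\,m\Lambda+8\ln(1/\eta_r)$.
> 2. Run Search$(h_r,\beta_r)$ twice, on fresh samples.
> 3. If both runs return the same vertex, output it and stop.

**Theorem 2 (Upper bound).** *Under $1$-subgaussian noise, Algorithm 2 is $\delta$-correct for every $h_1$. With $h_1=1$, its expected number of samples is*
$$O\Big(n+Low(\mathcal I)\big(m\Lambda+\ln\delta^{-1}+\ln\ln(16+Low(\mathcal I))\big)\Big).$$
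*Given $L$, there is a choice of $h_1$ for which it is $O\big(n+L(m\Lambda+\ln\delta^{-1})\big)$ on every instance with $Low(\mathcal I)\le L$.*

*Proof sketch.* The parameter $\beta$ is large enough to control the errors on one fixed set of $2m$ coordinates at all times. This suffices for correctness, since the first run fixes the only vertex that the second run can confirm.

It does not control the errors on the changing sets $U_t$. Instead, whenever those errors are large, the uniform rule is likely to sample a coordinate with a large error. Few samples can be of this kind, so such steps are rare.

Now take a step with small errors and $\mathbf y_t\ne\mathbf x_t$. With constant probability, the second rule picks a coordinate with $w_j=O(\beta\tau_j)$, where $\tau$ is optimal in (2). This can happen only $O(\beta\,Low(\mathcal I))$ times. At almost all other steps $\mathbf x_t=\mathbf y_t=\mathbf x^*$. The full proof is in Appendix C. ∎

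**Corollary 3.** *There is a constant $m_0$ such that, for $m_0\le m\le n\le L$,*
$$\Omega\big(L(m+\ln\delta^{-1})\big)\ \le\ T^*(n,m,L,\delta)\ \le\ O\big(L(m\Lambda+\ln\delta^{-1})\big).$$

**Comparison to earlier bounds.** For coordinate samples, the bound of Katz-Samuels et al. (2020) is at least of the order of
$$\Gamma=\inf_{\tau>0,\ \sum_j\tau_j=1}\Big(\mathbb E\max_{\mathbf y\in S\setminus\{\mathbf x^*\}}\ \sum_j\frac{(y_j-x^*_j)\,\xi_j}{\sqrt{\tau_j}\,\Delta(\mathbf y)}\Big)^2,$$
where the $\xi_j$ are independent standard Gaussians. Appendix C.4 gives LPs on which both $\ln|S|$ and $\Gamma/Low(\mathcal I)$ are $\Omega(m\ln(n/m))$. On these, Theorem 2 replaces $\ln(n/m)$ by $\Lambda$ in the leading term of both earlier bounds.

## 6 DISCUSSION AND FUTURE WORK

The factor $\ln|S|$ of Zheng et al. cannot be improved for sparse LPs with $m=\Theta(n)$, and it can be improved for wide LPs. Three questions remain.

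The first is the factor $\Lambda$. Some doubly logarithmic dependence on $n$ is needed already for best-arm identification (L. Chen and Li, 2015). We do not know whether it multiplies $m$ or adds to it.

The second concerns the smallest hard examples. The constants in Theorem 1 are enormous, because $P$ has a variable for every word of $Q$. Our construction also needs three ones per column, so it says nothing about matchings or flows in ordinary graphs.

The third is running time. Algorithm 1 searches over the vertices to find $\mathbf y_t$, and we do not know a polynomial-time algorithm with the guarantee of Theorem 2.

## A A Change of Distribution Lemma

The following is a standard second-moment form of Fano's argument.

**Lemma A.1.** *Let $\mathcal F\subseteq[-\theta,\theta]^n$ be finite, and let $O_{\mathbf c}$, $\mathbf c\in\mathcal F$, be pairwise disjoint sets. Suppose that, under Gaussian noise and for each $\mathbf c\in\mathcal F$, an algorithm outputs a point of $O_{\mathbf c}$ with probability at least $0.9$. Then for all but at most $4\sqrt{|\mathcal F|}$ objectives in $\mathcal F$, it draws at least $\ln|\mathcal F|/(5\theta^2)$ samples in expectation.*

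*Proof.* Let $T=\lfloor\ln|\mathcal F|/(2\theta^2)\rfloor$. Let $E_{\mathbf c}$ be the event that the algorithm stops after at most $T$ samples with an output in $O_{\mathbf c}$. These events are disjoint.

Consider the run cut off after $T$ samples, and let $Z_{\mathbf c}$ be its likelihood ratio under $\mathbf c$ against the objective $\mathbf 0$. A sample $X$ of coordinate $j$ contributes the factor $\exp(c_jX-c_j^2/2)$. Under $\mathbf 0$, this factor has conditional second moment $e^{c_j^2}\le e^{\theta^2}$. Hence $\mathbb E_{\mathbf 0}Z_{\mathbf c}^2\le e^{\theta^2T}\le\sqrt{|\mathcal F|}$. By Cauchy–Schwarz,
$$\sum_{\mathbf c}\Pr\nolimits_{\mathbf c}[E_{\mathbf c}]^2\le\sqrt{|\mathcal F|}\,\sum_{\mathbf c}\Pr\nolimits_{\mathbf 0}[E_{\mathbf c}]\le\sqrt{|\mathcal F|}.$$
So at most $4\sqrt{|\mathcal F|}$ objectives have $\Pr_{\mathbf c}[E_{\mathbf c}]\ge1/2$. For every other objective, the algorithm draws at least $T+1\ge\ln|\mathcal F|/(2\theta^2)$ samples with probability at least $0.9-0.5=0.4$. ∎

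## B Proofs for the Lower Bound

### B.1 Proof of Lemma 4.1

The node equations give $f_u=\sum_{\omega\ne a_u}z_{u,\omega}\ge0$. Therefore
$$\|\mathbf z-\mathbf z^a\|_2^2=\sum_u\Big(f_u^2+\sum_{\omega\ne a_u}z_{u,\omega}^2\Big)\le2\|f\|_2^2 .$$

For an edge $e=uv$, let $\mu_e=\sum_{\omega:\,\omega_e\ne a_e}z_{u,\omega}$. By (3), the same value is obtained with $v$ in place of $u$. Every word in that sum for $v$ differs from $a_v$, so $\mu_e\le f_v$, and likewise $\mu_e\le f_u$. Every word of $Q$ other than $a_u$ differs from $a_u$ in at least $d_0$ positions. Thus
$$d_0f_u\ \le\ \sum_{e\ni u}\mu_e\ \le\ \sum_{v\sim u}f_v .$$

Multiply by $f_u$ and sum over $u$. Let $\mathbf M$ be the adjacency matrix of $G$, and split $f$ into its constant part and its orthogonal part. This gives
$$d_0\|f\|_2^2\ \le\ f^T\mathbf Mf\ \le\ \frac DN\|f\|_1^2+\frac{d_0}2\|f\|_2^2 .$$
Since $2D/d_0<67$, we obtain $\|f\|_2^2\le67\|f\|_1^2/N$. ∎

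### B.2 Three ones per row and column

**Lemma B.1.** *There are a matrix $\mathbf B$ as in Theorem 1, an absolute constant $K$, and an affine bijection $\phi$ from $P$ to $\{\mathbf x\ge\mathbf 0:\mathbf B\mathbf x=\mathbf 1\}$ with two properties. Each $z_{u,\omega}$ is a designated coordinate of $\phi(\mathbf z)$, and $\|\phi(\mathbf z)-\phi(\mathbf z')\|_2^2\le K\|\mathbf z-\mathbf z'\|_2^2$.*

*Proof.* The system (3) has $0/1$ coefficients, $\Theta(N)$ rows and columns, and a bounded number of ones in each. Its nonnegative solutions lie in the unit cube.

First treat the columns. Replace a variable that occurs in $k$ equations by copies $p_1,\dots,p_k$, one in each equation, and designate $p_1$. For $i<k$, add a variable $\bar p_i$ and the equations
$$p_i+\bar p_i=1,\qquad\bar p_i+p_{i+1}=1 .$$
These force the copies to be equal. Every variable now occurs in at most three equations.

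Next treat the rows. Replace each equation $v_1+\dots+v_k=1$ with $k\ge4$ by the following equations, in new variables $s_i,\bar s_i$ for $i<k$:
$$v_1+\bar s_1=1,\qquad\bar s_i+s_i=1\ \ (i\le k-1),\qquad s_i+v_{i+1}+\bar s_{i+1}=1\ \ (i\le k-2),\qquad s_{k-1}+v_k=1 .$$
They hold exactly when the original equation holds, $s_i=v_1+\dots+v_i$ and $\bar s_i=1-s_i$. Each $v_i$ is used once and each new variable twice.

In both steps the new variables are determined by the old ones and are nonnegative on $P$. Each coordinate of $\phi(\mathbf z)$ is an affine function of boundedly many coordinates of $\mathbf z$, with coefficients $\pm1$. Each coordinate of $\mathbf z$ affects boundedly many coordinates of $\phi(\mathbf z)$. This gives both $K$ and the bound on the size of $\mathbf B$. ∎

### B.3 Proof of Theorem 1

For $a\in C$, let $\mathbf c^a$ equal $\theta$ on the designated coordinates of the variables $z_{u,a_u}$, $u\in V$, and $0$ elsewhere. Let $\mathcal F=\{\mathbf c^a:a\in C\}$, so that $|\mathcal F|=|C|\ge2^{ND/4}$.

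The value of $\phi(\mathbf z)$ under $\mathbf c^a$ is $\theta\sum_uz_{u,a_u}$. The unique optimum is therefore $\phi(\mathbf z^a)$, with value $\theta N$, and the gap of $\phi(\mathbf z)$ is
$$\Delta_a(\mathbf z)=\theta\|f\|_1 .$$

**Part 1.** Lemmas 4.1 and B.1 give, for every $\mathbf z\in P$,
$$\|\phi(\mathbf z)-\phi(\mathbf z^a)\|_2^2\le\frac{134K}{\theta^2N}\,\Delta_a(\mathbf z)^2 .$$
So $\tau_j=134K/(\theta^2N)$ for all $j$ satisfies (2). Since $n=O(N)$, we get $Low(\mathcal I)=O(\theta^{-2})$.

**Part 2.** Let $a\ne a'$ be codewords, and let $k\ge1$ be the number of nodes $u$ with $a_u\ne a'_u$. Lemma 4.1 with $\mathbf z=\mathbf z^{a'}$ gives $k\le67k^2/N$, so $k\ge N/67$. At each of these nodes, $z_{u,a_u}+z_{u,a'_u}\le1$ for every $\mathbf z\in P$. Hence
$$\Delta_a(\mathbf z)+\Delta_{a'}(\mathbf z)\ge\theta N/67 .$$
No feasible point can have gap at most $\theta N/200$ for both objectives. The sets of acceptable outputs are therefore disjoint. Lemma A.1 gives $\Omega(N\theta^{-2})$ expected samples outside a fraction $4/\sqrt{|\mathcal F|}=2^{-\Omega(N)}$ of $\mathcal F$. ∎

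### B.4 Proof of Corollary 3

The upper bound is the last statement of Theorem 2, together with $L\ge n$.

For the lower bound, choose $N=\Theta(m)$ so that the program of Theorem 1, written with inequalities, has at most $m-1$ rows and at most $m$ variables. Add variables until there are $n$, give them objective coefficient $0$, and add one constraint saying that their sum is at most $0$. Repeat rows until there are $m$. The added variables vanish on the feasible region, so $Low(\mathcal I)$ and the proof in B.3 are unchanged.

Choose $\theta^{-2}=\Theta(L)$ so that $Low(\mathcal I)\le L$ on all of $\mathcal F$. Theorem 1 then gives $T^*=\Omega(mL)$.

Multiplying $\mathbf c$ by $\lambda>0$ divides $Low(\mathcal I)$ by $\lambda^2$, so some rescaled instance has $Low(\mathcal I)=L$. The instance lower bound gives $T^*=\Omega(L\ln\delta^{-1})$. The larger of the two bounds is at least their average. ∎

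## C Proofs for the Algorithm

In C.1 and C.2 we fix one run of Search$(h,\beta)$, where $\beta=2400\,m\Lambda+8\ln(1/\eta)$ and $\eta\le1/20$. The run draws $2nh$ samples.

Generate all blocks in advance. Let $g_{j,i}$ be the error of the mean of block $i\ge0$ of coordinate $j$, multiplied by $\sqrt{2^ih}$. These variables are independent and $1$-subgaussian, so $\mathbb Eg_{j,i}^2\le1$ and $\mathbb E\exp(g_{j,i}^2/4)\le\sqrt2$.

At a given step, write $g_j$ for the variable of the last complete block of coordinate $j$. Then $\widehat c_j-c_j=g_j/\sqrt{w_j}$, and by Cauchy–Schwarz, for every $\mathbf v$,
$$|(\widehat{\mathbf c}-\mathbf c)^T\mathbf v|\le\Big(\sum_{j\in\operatorname{supp}\mathbf v}g_j^2\Big)^{1/2}\|\mathbf v\|_w .\tag{4}$$

### C.1 Controlling the errors

**Lemma C.1.** *Let $J$ be a fixed set of at most $2m$ coordinates. With probability at least $1-\eta$, we have $\sum_{j\in J}g_j^2\le\beta/2$ at every step.*

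*Proof.* The indices $(i_j)_{j\in J}$ of the last complete blocks always satisfy $\sum_j2^{i_j}\le2n$. Every index vector with this property satisfies $\prod_j\exp(-2^{i_j}m/n)\ge e^{-2m}$. So the number of such vectors is at most
$$e^{2m}\Big(\sum_{i\ge0}e^{-2^im/n}\Big)^{|J|}\le e^{2m}\big(2+\log_2(n/m)\big)^{2m}=e^{2m+2m\Lambda}.$$
Here at most $1+\log_2(n/m)$ terms of the series have $2^i<n/m$, and the remaining terms sum to less than $1$.

For a fixed index vector, Markov's inequality gives $\Pr[\sum_jg_{j,i_j}^2>\beta/2]\le2^me^{-\beta/8}$. Since $\Lambda\ge\ln2$, the union bound is at most $e^{6m\Lambda-\beta/8}\le\eta$. ∎

**Lemma C.2.** *The expected number of steps $t$ with $\sum_{j\in U_t}g_j^2>\beta/2$ is at most $nh/50$.*

*Proof.* Let $W=\sum_tg_{j_t}^2$, where each term is evaluated just before the sample of step $t$. Coordinate $j$ is sampled at most $2^{i+1}h$ times while block $i$ is its last complete block. Therefore
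$$W\le\sum_{j,i}2^{i+1}h\;g_{j,i}^2\;\mathbf 1\{\text{block }(j,i)\text{ is completed}\}.$$
A block is not consulted until it is complete, so the indicator is independent of $g_{j,i}$. The completed blocks have total size at most $2nh$. Hence $\mathbb EW\le4nh$.

Now consider a step with $\sum_{j\in U_t}g_j^2>\beta/2$. Since $|U_t|\le2m$, the uniform rule alone makes the conditional expectation of $g_{j_t}^2$ at least $\frac12\cdot\frac{\beta/2}{2m}=\frac{\beta}{8m}$. The expected number of such steps is thus at most $32m\cdot nh/\beta$. This is at most $nh/50$, because $\beta\ge2400\,m\ln2>1600\,m$. ∎

### C.2 One run of Search

**Lemma C.3.** *(a) Each fixed vertex $\mathbf x\ne\mathbf x^*$ is returned with probability at most $\eta$.*

*(b) If $nh\ge20000\,\beta\,Low(\mathcal I)$, then $\mathbf x^*$ is returned with probability at least $0.9$.*

*Proof.* (a) If $\mathbf x$ is returned, then $Y_t=\{\mathbf x\}$ at some step. In particular $\mathbf x^*\notin Y_t$, so
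$$(\widehat{\mathbf c}-\mathbf c)^T(\mathbf x-\mathbf x^*)\ge\widehat{\mathbf c}^T(\mathbf x-\mathbf x^*)>\sqrt\beta\,\|\mathbf x-\mathbf x^*\|_w .$$
By (4), the event of Lemma C.1 fails for $J=\operatorname{supp}\mathbf x\cup\operatorname{supp}\mathbf x^*$.

(b) Call step $t$ *clean* if the sums of $g_j^2$ over $U_t$ and over $\operatorname{supp}\mathbf x^*$ are both at most $\beta/2$. This is determined before the coin of step $t$ is tossed. By Lemmas C.1 and C.2, the expected number of steps that are not clean is at most $(\eta+1/50)\,nh$.

At a clean step, (4) gives
$$|(\widehat{\mathbf c}-\mathbf c)^T\mathbf v|\le\sqrt\beta\,\|\mathbf v\|_w\tag{5}$$
whenever $\mathbf v$ is a difference of two of $\mathbf x_t,\mathbf y_t,\mathbf x^*$. Taking $\mathbf v=\mathbf x_t-\mathbf x^*$ shows that $\mathbf x^*\in Y_t$. So at a clean step with $\mathbf y_t=\mathbf x_t$, we have $\mathbf x_t=\mathbf x^*$.

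It remains to count the clean steps with $\mathbf y_t\ne\mathbf x_t$. At such a step let $R=\|\mathbf d\|_w>0$. Since $\mathbf x^*\in Y_t$, the choice of $\mathbf y_t$ gives $\|\mathbf x^*-\mathbf x_t\|_w\le R$. From (5) and the empirical optimality of $\mathbf x_t$,
$$\Delta(\mathbf x_t)\le\sqrt\beta R .$$
From (5) and $\mathbf y_t\in Y_t$,
$$\Delta(\mathbf y_t)=\Delta(\mathbf x_t)+\mathbf c^T(\mathbf x_t-\mathbf y_t)\le3\sqrt\beta R .$$

Let $\tau$ be optimal in Definition 3.1. Constraint (2) and the triangle inequality give
$$\sum_j\frac{d_j^2}{\tau_j}\le\big(\Delta(\mathbf x_t)+\Delta(\mathbf y_t)\big)^2\le16\beta R^2 .$$
On tails, coordinate $j$ is chosen with probability $d_j^2/(w_jR^2)$. The last display says that the mean of $w_j/\tau_j$ under this distribution is at most $16\beta$. By Markov's inequality, the step samples a coordinate with $w_j\le32\beta\tau_j$ with probability at least $\frac12\cdot\frac12=\frac14$.

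Coordinate $j$ is sampled at most $2w$ times while $w_j=w$, and the values of $w_j$ double. So it is sampled at most $128\beta\tau_j$ times while $w_j\le32\beta\tau_j$. Summing over $j$, the expected number of clean steps with $\mathbf y_t\ne\mathbf x_t$ is at most $512\,\beta\,Low(\mathcal I)$.

The step chosen in line 3 is uniform. The run therefore fails to return $\mathbf x^*$ with probability at most
$$\frac1{20}+\frac1{50}+\frac{512}{20000}<0.1 .\qquad∎$$

### C.3 Proof of Theorem 2

**Correctness.** Condition on the result of the first run in round $r$. If it is a wrong vertex, Lemma C.3(a) shows that the second run returns the same vertex with probability at most $\eta_r$. The total probability of a wrong output is at most $\sum_r\delta/(2r^2)<\delta$. The next paragraph shows that the algorithm stops almost surely.

**Number of samples.** Write $L_0=Low(\mathcal I)$, and let $r_0$ be the first round with $nh_r\ge20000\,\beta_rL_0$. We have $\beta_r=\beta_1+16\ln r$ and $\beta_{r+1}\le2\beta_r$, so the inequality holds in all later rounds as well. By Lemma C.3(b), each such round stops with probability at least $0.81$ if it is reached. Round $r$ costs $4nh_r$ samples. The expected total is therefore at most
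$$\sum_{r<r_0}4nh_r+4nh_{r_0}\sum_{k\ge0}(2\cdot0.19)^k=O(nh_{r_0}).$$

Given $L\ge L_0$, take $h_1=\lceil20000\,\beta_1L/n\rceil$. Then $r_0=1$ and the cost is $O(n+\beta_1L)$. Since $\beta_1=O(m\Lambda+\ln\delta^{-1})$, this proves the last claim of the theorem.

Now let $h_1=1$. If $r_0=1$, the cost is $O(n)$. Otherwise $r=r_0-1$ satisfies
$$n2^{r-1}<20000\,L_0(\beta_1+16\ln r)\le20000\,L_0\beta_1r .$$
This implies $r=O(\ln(2+L_0\beta_1))$, and so $\ln r=O(\beta_1+\ln\ln(16+L_0))$. Substituting into the first inequality gives
$$nh_{r_0}=O\big(L_0(\beta_1+\ln\ln(16+L_0))\big).\qquad∎$$

### C.4 The example of Section 5

Let $k\ge1$ and $q\ge2$. Take nonnegative variables $s$ and $x_{ij}$, for $i\le k$ and $j\le q$, with constraints $s\le1$ and $\sum_jx_{ij}\le s$ for each $i$. Then $m=k+1$ and $n=kq+1\le qm$. The objective is to maximize $-ks$.

The optimum is $\mathbf 0$. There are $(q+1)^k$ other vertices, each with gap $k$: they have $s=1$ and at most one variable equal to $1$ in each group $i$. Thus $\ln|S|=\Omega(m\ln(n/m))$. The choice $\tau_s=2/k^2$, $\tau_{ij}=2/k$ satisfies (2), so $Low(\mathcal I)\le2q+2$.

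For any $\tau$ with total mass $1$, the expectation in the definition of $\Gamma$ equals
$$\frac1k\sum_i\mathbb E\max_j\frac{(\xi_{ij})_+}{\sqrt{\tau_{ij}}}.$$
At least half of the groups have mass at most $2/k$. In each of those, at least half of the variables have $\tau_{ij}\le4/(kq)$. The expectation is therefore $\Omega(\sqrt{kq\ln q})$, and
$$\Gamma=\Omega(kq\ln q)=\Omega\big(Low(\mathcal I)\,m\ln(n/m)\big).\qquad∎$$
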